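# The Limit of Neighbor Bounds for Separating Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bax improved VC error bounds for separating planes by finding $2k+1$ output patterns within $k$ disagreements of each pattern. We determine how far this idea can go. If neighbors may be weighted, and are discounted geometrically by distance, then for fixed dimension $d$ and many inputs the best guaranteed count is exactly that of the lattice $Z^d$. Inputs on the moment curve show that it is no larger. This identifies the asymptotically best error bound that follows from similarity and Hoeffding's inequality alone. It also gives the worst-case rate-distortion function of separating planes at small distortion, including the constant term. If all neighbors must lie within one radius $k$, then for $n$ inputs in two dimensions and $1\ll k\ll n$ the best count is asymptotic to $\frac32k^2$, less than the lattice count $2k^2$.

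**Key words** learning theory, Vapnik-Chervonenkis, separating planes, packing, rate-distortion, magnitude.

## 1 Introduction

We work in the following setting. Inputs in $R^d$ are drawn independently from an unknown distribution and labeled by an unknown boolean target. There are $n$ examples, some in-sample and the rest reserved for testing. A separating plane is chosen using the in-sample examples. We want to bound the probability that its test error exceeds its in-sample error by $\epsilon$.

VC analysis [18] multiplies the bound for one classifier by the growth function $m(n)$, the largest number of output patterns on $n$ inputs. Bax [3] observed that similar patterns fail together. He divided $m(n)$ by $2k+1$, at the price of a slack for $k$ disagreements. With Hoeffding's inequality and the best $k$, the net gain is a factor of about $2/(e\epsilon)$ for small $\epsilon$, in every dimension. He asked for better bounds for separating planes.

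In the next section, we give neighbors weights, and we discount a neighbor with $j$ disagreements by $z^j$, where $0<z<1$. Write $\theta=(1-z)/(1+z)$.

In Sections 3 and 4, we find the best weights up to lower-order terms. For all inputs, Cover's formula for $m(n)$ may be replaced by

$$m_\theta(n)=2\sum_{i=0}^d\binom{n-1}{i}\theta^i .$$

An example shows that this is asymptotically optimal for fixed $d$ as $n\theta\to\infty$. The resulting divisor $\theta^{-d}$ is the discounted number of neighbors of a point in $Z^d$. In this sense, Bax's $2k+1$ is the case $d=1$ of a lattice count.

Section 5 has two consequences. First, the gain in the error bound rises to $\coth^d(\epsilon/2)>(2/\epsilon)^d$ for fixed $d$ and $\epsilon$ and large, equal sample sizes. No argument that uses only similarity and Hoeffding's inequality gains more. Second, $d\ln\frac1{2\alpha}+\ln2$ nats of information always suffice to describe a random separating plane with average disagreement rate $\alpha\le\frac12$. The base $\frac1{2\alpha}$ is optimal as $\alpha\to0$. Haussler's packing bound [8] gives the base $\frac{2e}\alpha$, although it controls the largest disagreement and not only the average.

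In Section 6, we return to a single radius $k$ and find the best divisor in two dimensions, for $1\ll k\ll n$. This also gives the sharp constant in the packing lemma of Chazelle and Welzl [4] for half-planes. The single-radius problem remains open for $d\ge3$.

The main tools come from earlier work: the magnitude of a metric space [12, 13, 15, 11], a count of small separable sets [1, 14], and an arrangement of Füredi and Palásti [7]. We identify each where it is used. To our knowledge, the matching bounds and exact constants in Theorems 2, 4, 5, and 6 are new.

## 2 Weighted Neighbor Bounds

Fix inputs $\mathbf x_1,\dots,\mathbf x_n\in R^d$, with repetitions allowed. A separating plane outputs 1 if $\mathbf w\cdot\mathbf x-t\ge0$ and 0 otherwise. Let $F\subseteq\{0,1\}^n$ be the set of output patterns. Then

$$|F|\le m(n)=2\sum_{i=0}^d\binom{n-1}{i}. \tag{1}$$

Equality holds in general position, i.e., when every $d+1$ or fewer inputs are affinely independent [5]. Each pattern is produced by a plane that touches no input. So a small perturbation of the inputs into general position can only enlarge $F$.

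Let $\rho(x,y)$ be the number of disagreements between strings $x,y\in\{0,1\}^n$. Let $D$ be the smaller of the two sample sizes. Given the inputs, the partition into in-sample and test examples is uniformly random. For any string $y$, let $\Delta_y$ be its test error rate minus its in-sample error rate. Let $B(\epsilon)$ be any bound on $\Pr\{\Delta_y\ge\epsilon\}$ that holds for every fixed string.

The analysis in [3] rests on two facts. The first is similarity.

$$|\Delta_x-\Delta_y|\le\frac{\rho(x,y)}D \tag{2}$$

The second is the single-classifier bound. In Hoeffding's form, it comes from

$$\mathrm E\,e^{sD\Delta_y}\le e^{s^2D/2}\quad\text{for all real }s. \tag{3}$$

To verify (3), let $X$ be the centered number of errors of $y$ in the smaller sample. Then $D\Delta_y=\pm\frac n{n-D}X$, with $\frac n{n-D}\le2$. Also, $\mathrm Ee^{vX}\le e^{v^2D/8}$ for sampling without replacement [9].

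Let $T_d(n,z)$ be the least $T$ with the following property. For every choice of $n$ inputs in $R^d$, some probability distribution $\pi$ on $\{0,1\}^n$ satisfies

$$\sum_y\pi(y)z^{\rho(g,y)}\ge\frac1T\quad\text{for all }g\in F. \tag{4}$$

This number can replace the growth function. Suppose $\Delta_g\ge\epsilon$ for some $g\in F$. By (2), $\Delta_y\ge\epsilon-k/D$ whenever $k\ge\rho(g,y)$. Hence

$$z^{\rho(g,y)}\le(1-z)\sum_{k\ge0}z^k\,\mathbf 1\{\Delta_y\ge\epsilon-k/D\}.$$

Insert this in (4) and take expectations.

$$\Pr\{\exists g\in F:\Delta_g\ge\epsilon\}\le T_d(n,z)\,(1-z)\sum_{k\ge0}z^kB\Big(\epsilon-\frac kD\Big) \tag{5}$$

If $z=e^{-\epsilon}$, then (2) also gives $z^{\rho(g,y)}\le e^{\epsilon D(\Delta_y-\epsilon)}$. Insert this instead and use (3).

$$\Pr\{\exists g\in F:\Delta_g\ge\epsilon\}\le T_d(n,e^{-\epsilon})\,e^{-\epsilon^2D/2} \tag{6}$$

There is a similar quantity for a single radius. Let $K_d(n,k)$ be the largest $K$ such that, for every choice of inputs, some $\pi$ satisfies

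$$\pi\{y:\rho(g,y)\le k\}\ge\frac K{m(n)}\quad\text{for all }g\in F. \tag{7}$$

The same reasoning bounds $\Pr\{\exists g\in F:\Delta_g\ge\epsilon+k/D\}$ by $m(n)B(\epsilon)/K$. The three theorems of [3] are the cases in which $\pi$ is uniform on the patterns, on a padded multiset of patterns, or on a set of central classifiers. So none of them yields a divisor larger than $K_d(n,k)$.

To limit these quantities, sum (4) or (7) over a nonempty set $A\subseteq F$.

$$T_d(n,z)\ge\frac{|A|}{\max_y\sum_{g\in A}z^{\rho(g,y)}} \tag{8}$$

$$K_d(n,k)\le\frac{m(n)}{|A|}\max_y|\{g\in A:\rho(g,y)\le k\}| \tag{9}$$

Both maxima are over all strings, whether or not a plane produces them.

## 3 Application to Separating Planes

### 3.1 Signed Weights

We first allow negative weights. The total that we compute is Leinster's magnitude [12], and the computation is not new. Its counterpart for convex bodies in $\ell_1$ is due to Leinster and Meckes [13]. Face formulas for the magnitude of arrangements are due to Koizumi and Liu [11] and Koizumi [10]. We include a proof of the case that we need.

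Assume general position, and let $N=n-1$. Let $F_1$ be the patterns with output 1 on $\mathbf x_n$. Normalize the planes so that $\mathbf w\cdot\mathbf x_n-t=1$. Then $F_1$ corresponds to the cells of the arrangement of hyperplanes

$$\{\mathbf w\in R^d:1+\mathbf w\cdot(\mathbf x_i-\mathbf x_n)=0\},\qquad i=1,\dots,N.$$

Any $j\le d$ of these meet in a flat of codimension $j$, and no $d+1$ of them meet.

Identify each face $f$ with its sign vector in $\{+,0,-\}^N$. Its codimension $c(f)$ is its number of zeros. Every way of replacing the zeros by signs gives a cell. Call these $2^{c(f)}$ cells the cube of $f$. For $h\in F_1$, define

$$\omega(h)=\sum_{f:\ h\in\mathrm{cube}(f)}\Big(\frac{-z}{1+z}\Big)^{c(f)}.$$

Fix $g\in F_1$. If $f$ and $g$ have opposite signs in $r$ places, then the sum of $z^{\rho(g,h)}$ over the cube of $f$ is $z^r(1+z)^{c(f)}$. Therefore

$$\sum_h\omega(h)z^{\rho(g,h)}=\sum_f(-1)^{c(f)}z^{|\{i:f_i\ne g_i\}|}=\mathrm E\sum_{f:\ f=g\text{ on }S}(-1)^{c(f)},$$

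where $S$ contains each index independently with probability $1-z$.

The last sum is 1 for every $S$. To see this, start with the nonempty open convex set of points whose signs agree with $g$ on $S$. Insert the hyperplanes outside $S$ one at a time. Each cut replaces a piece of codimension $c$ by two pieces of codimension $c$ and one of codimension $c+1$. This preserves the alternating sum. So

$$\sum_h\omega(h)z^{\rho(g,h)}=1\quad\text{for all }g\in F_1. \tag{10}$$

Next, compute the total weight. Each flat of codimension $j$ is cut by the other $N-j$ hyperplanes into $\sum_{i\le d-j}\binom{N-j}i$ cells. So the number of faces of codimension $j$ is

$$\binom Nj\sum_{i=0}^{d-j}\binom{N-j}i=\sum_{i=j}^d\binom Ni\binom ij .$$

Since $-2z/(1+z)=\theta-1$,

$$\sum_h\omega(h)=\sum_f(\theta-1)^{c(f)}=\sum_{i=0}^d\binom Ni\theta^i=\frac{m_\theta(n)}2. \tag{11}$$

### 3.2 Positive Weights

Negative weights cannot be used in (4). We remove them by a standard argument from potential theory, as in the comparison of magnitude with maximum diversity [13]. For real functions $P$ and $Q$ on strings, let

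$$\langle P,Q\rangle=\sum_{x,y}P(x)Q(y)z^{\rho(x,y)}.$$

This is an inner product, because its matrix is a tensor power of the positive definite matrix $\begin{pmatrix}1&z\\ z&1\end{pmatrix}$.

Let $P_1\ge0$ be supported on $F_1$, with total mass $p_1$. By (10) and (11), $\langle P_1,\omega\rangle=p_1$ and $\langle\omega,\omega\rangle=m_\theta(n)/2$. Apply the Cauchy-Schwarz inequality.

$$\langle P_1,P_1\rangle\ge\frac{p_1^2}{\sum_{i\le d}\binom Ni\theta^i} \tag{12}$$

The patterns with output 0 on $\mathbf x_n$ are the complements of those in $F_1$, so (12) holds for them too. Split a probability distribution $P$ on $F$ into its two parts, and drop the nonnegative cross terms.

$$\langle P,P\rangle\ge\frac{2(p_0^2+p_1^2)}{m_\theta(n)}\ge\frac1{m_\theta(n)} \tag{13}$$

Perturbation only enlarges $F$, so (13) holds without general position.

Now let $\pi$ minimize $\langle\pi,\pi\rangle$ over distributions on $F$. Moving $\pi$ toward the point mass $\delta_g$ cannot lower this value, for any $g\in F$. Differentiating gives $\langle\delta_g,\pi\rangle\ge\langle\pi,\pi\rangle$. With (13), this proves the following theorem.

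**Theorem 1** *Let $0<z<1$ and $\theta=(1-z)/(1+z)$. For any $n$ inputs in $R^d$, there is a probability distribution $\pi$ on the output patterns such that every output pattern $g$ satisfies*

$$\sum_h\pi(h)z^{\rho(g,h)}\ge\frac1{m_\theta(n)}.$$

*In particular, $T_d(n,z)\le m_\theta(n)$.*

For fixed $d$ and $z$, the divisor $m(n)/m_\theta(n)$ tends to

$$\theta^{-d}=\sum_{\mathbf q\in Z^d}z^{\|\mathbf q\|_1}. \tag{14}$$

Let $L_d(k)$ be the number of points of $Z^d$ with $\|\mathbf q\|_1\le k$. Then $L_1(k)=2k+1$, and $L_d(k)\sim(2k)^d/d!$ as $k\to\infty$. The known unweighted counts are smaller. The sharp lower bound on the number of facets that cut off at most $k$ points is $(d+1)\binom{k+d}d$, for $k<\lfloor n/(d+1)\rfloor$ [2]. For large $k$, this falls short of the lattice count by a factor of $2^d/(d+1)$.

Inequality (13) is a discrete relative of Reisner's theorem, the Mahler conjecture for zonoids [16]. Meckes [15] proved that theorem by bounding a magnitude, and his argument is the closest precedent for this section.

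## 4 A Matching Example

Place the inputs on the moment curve, $\mathbf x_i=(i,i^2,\dots,i^d)$. Every string with exactly $d$ changes of value is an output pattern, since a polynomial of degree $d$ can have its roots in any $d$ gaps. We select a large set of these patterns and bound its density near every string.

Choose integers $J\ge d$ and $\ell\ge1$ with $2J\ell\le n$. Let

$$b=\Big\lfloor\frac{n-(J+1)\ell}J\Big\rfloor+1 .$$

Divide the positions into $J+1$ buffers alternating with $J$ blocks. Each block has $b-1$ positions, and each buffer has at least $\ell$ positions. Let $A$ consist of the following strings.

1. The string is constant on each buffer, and the sequence of buffer values changes exactly $d$ times.
2. A block between equal buffer values has that value throughout.
3. Between unequal buffer values, the string changes once, in any of the $b$ available gaps.

Then $A\subseteq F$, and

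$$|A|=2\binom Jdb^d\ge\frac{2n^d}{d!}\Big(1-\frac dJ\Big)^d\Big(1-\frac{2J\ell}n\Big)^d. \tag{15}$$

Fix any string $y$ and a sequence of buffer values. Consider one of the $d$ blocks with a change. If two choices each have at most $r$ disagreements with $y$ in this block, then their changes are at most $2r$ gaps apart. So there are at most $2r+1$ such choices. List the choices by increasing distance from $y$, and label them $0,1,-1,2,-2,\dots$. The absolute value of each label is at most the distance of its choice from $y$.

Thus the patterns $g\in A$ with these buffer values receive distinct labels $\mathbf q(g)\in Z^d$, and

$$\rho(g,y)\ge(\text{disagreements in the buffers})+\|\mathbf q(g)\|_1. \tag{16}$$

Suppose $y$ has $a$ ones in a buffer of length $\ell'\ge\ell$. The two values for this buffer contribute $z^a+z^{\ell'-a}\le1+z^{\ell'}\le1+z^\ell$. Sum over all buffer values, and use (14) and (16).

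$$\sum_{g\in A}z^{\rho(g,y)}\le\theta^{-d}(1+z^\ell)^{J+1}\le\theta^{-d}e^{2Jz^\ell} \tag{17}$$

Let $u=n\theta/d$, and assume $u\ge10^4$. Choose

$$J=\lceil d\sqrt u\,\rceil,\qquad\ell=\Big\lceil\frac{\ln u}{2\theta}\Big\rceil .$$

Then $J\le2d\sqrt u$ and $\ell\le(\ln u)/\theta$. Since $z\le e^{-2\theta}$, we also have $z^\ell\le1/u$. Hence

$$\frac dJ\le\frac1{\sqrt u},\qquad\frac{2J\ell}n\le\frac{4\ln u}{\sqrt u}<1,\qquad2Jz^\ell\le\frac{4d}{\sqrt u}.$$

Combine (15) and (17), using $\ln u\ge5$.

$$W:=\frac{|A|}{\max_y\sum_{g\in A}z^{\rho(g,y)}}\ \ge\ \frac{2(n\theta)^d}{d!}\Big(1-\frac{5\ln u}{\sqrt u}\Big)^d \tag{18}$$

By (8), $T_d(n,z)\ge W$. In the other direction, $m_\theta(n)\le2\sum_{i\le d}(n\theta)^i/i!$, and each term of this sum is at most $1/u$ times the next.

The example also limits the divisor for a single radius. Fix $d$ and $k$, and take $J=\lfloor\sqrt n\rfloor$ and $\ell=2k+1$. By (15), $|A|\sim m(n)$. All members of $A$ within $k$ disagreements of $y$ have the same buffer values. By (16), there are at most $L_d(k)$ of them. Now apply (9). We collect the results.

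**Theorem 2** *If $u=n\theta/d\ge10^4$, then*

$$\Big(1-\frac{5\ln u}{\sqrt u}\Big)^d\le\frac{T_d(n,z)}{2(n\theta)^d/d!}\le\frac u{u-1}.$$

*So for fixed $d$, as $n\theta\to\infty$,*

$$T_d(n,z)\sim\theta^d\,m(n).$$

*Also, for fixed $d$ and $k$, $\limsup_{n\to\infty}K_d(n,k)\le L_d(k)$.*

## 5 Analysis

### 5.1 The Best Error Bound from Similarity

Insert Theorem 1 in (5) and (6). The results do not depend on the inputs, so they hold without conditioning.

**Theorem 3** *For separating planes in $R^d$, any input distribution and target, any $\epsilon>0$, and any $0<z<1$,*

$$\Pr\{\exists g:\Delta_g\ge\epsilon\}\le m_\theta(n)\,(1-z)\sum_{k\ge0}z^kB\Big(\epsilon-\frac kD\Big).$$

*Also,*

$$\Pr\{\exists g:\Delta_g\ge\epsilon\}\le m_{\tanh(\epsilon/2)}(n)\,e^{-\epsilon^2D/2}. \tag{19}$$

We now show that (19) extracts everything from (2) and (3). We construct random deviations that satisfy both facts and fail as often as (19) allows.

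Fix $d$ and $0<\epsilon\le1$. Let $n=2D\to\infty$ and $z=e^{-\epsilon}$, so that $\theta=\tanh(\epsilon/2)$. Take $A$ and $W$ from (18). Then $W\sim\theta^dm(n)$. Give each $g\in A$ the mass $P(g)=W/|A|$. For every string $y$,

$$\sum_gP(g)e^{-\epsilon\rho(g,y)}\le1 .$$

Let $\Lambda=(\ln W)/\epsilon$, which is $O(\ln D)$. For $s\ge\epsilon$, the sum $\sum_gP(g)e^{-s\rho(g,y)}$ is at most 1. For $0\le s\le\epsilon$, Hölder's inequality bounds it by $W^{1-s/\epsilon}=e^{(\epsilon-s)\Lambda}$. In both cases,

$$\sum_gP(g)e^{-s\rho(g,y)}\le\exp\Big(\frac{(s-\epsilon)^2D}4+\frac{\Lambda^2}D\Big). \tag{20}$$

Let

$$p=(1-e^{-\epsilon^2D/8})\,e^{-\Lambda^2/D}\,e^{-\epsilon^2D/2}.$$

For each $g\in A$ and each sign, with probability $pP(g)$, set

$$\Delta_y=\pm\max\Big(\epsilon-\frac{\rho(g,y)}D,\,0\Big)\quad\text{for all }y.$$

These events have total probability $2pW$, which is less than 1 for large $D$. With the remaining probability, set every $\Delta_y=0$. Then (2) holds. The probability that some pattern has deviation $\epsilon$ is

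$$pW\sim\theta^dm(n)e^{-\epsilon^2D/2}.$$

It remains to check (3). By symmetry, assume $s\ge0$. Put $r_g=\max(\epsilon D-\rho(g,y),0)$, so $r_g\le D$. Then

$$\mathrm Ee^{sD\Delta_y}-1=p\sum_gP(g)e^{sr_g}(1-e^{-sr_g})^2\le p\,\min(1,s^2D^2)\,e^{s\epsilon D}\sum_gP(g)e^{-s\rho(g,y)}.$$

Use (20) and divide by $e^{s^2D/2}$. It suffices to show

$$\min(1,s^2D^2)\,(1-e^{-\epsilon^2D/8})\,e^{-(s-\epsilon)^2D/4}\le1-e^{-s^2D/2}.$$

For $s\ge\epsilon/2$, the middle factor alone is at most the right side. For $s<\epsilon/2$, the left side is at most $2De^{-\epsilon^2D/16}\min(1,s^2D/2)$, and the right side is at least $\frac12\min(1,s^2D/2)$. So the inequality holds for all $s$ once $D$ is large.

**Theorem 4** *Fix $d$ and $0<\epsilon\le1$, and let $n=2D\to\infty$. There are inputs in $R^d$ and random variables $\Delta_y$, one for each string $y$, that satisfy (2) and (3) and have*

$$\Pr\{\exists g\in F:\Delta_g\ge\epsilon\}\sim\tanh^d(\epsilon/2)\,m(n)\,e^{-\epsilon^2D/2}.$$

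*Hence (19) is asymptotically the best bound implied by (2) and (3), including the constant factor.*

The variables in Theorem 4 need not come from a random partition. The theorem limits the method, and it is not a lower bound on the actual failure probability. Chaining also uses the random cancellation in $\Delta_x-\Delta_y$. It replaces the growth function by a term of order $(n\epsilon^2)^d$ with an unspecified constant [17], which is better for small $\epsilon$.

### 5.2 Describing a Separating Plane

A central classifier is an approximate description of its neighbors. We now ask how much information such a description must carry.

Let $G$ be a random output pattern with distribution $P$. Its rate-distortion function [6] is

$$R(P,\alpha)=\min\{I(G;Y):\mathrm E\rho(G,Y)\le\alpha n\},$$

where $Y$ is a random string and $I$ is mutual information in nats. Let $R_d(\alpha)$ be the supremum over all $n$, all inputs in $R^d$, and all $P$.

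We begin with the upper bound. The function $R(P,\cdot)$ is finite, convex, and nonincreasing on $[0,\infty)$. So at $\alpha>0$ it has a supporting line of slope $-\lambda n\le0$. For every $Y$,

$$R(P,\alpha)+\lambda\alpha n\le I(G;Y)+\lambda\,\mathrm E\rho(G,Y). \tag{21}$$

Suppose $\lambda>0$. Take $z=e^{-\lambda}$, and take $\pi$ from Theorem 1. Given $G=g$, draw $Y=h$ with probability proportional to $\pi(h)z^{\rho(g,h)}$. The normalizing sum is at least $1/m_\theta(n)$, so

$$I(G;Y)\le\mathrm E\ln\frac{\Pr(Y|G)}{\pi(Y)}\le\ln m_\theta(n)-\lambda\,\mathrm E\rho(G,Y).$$

Let $v=\lambda\alpha n$. Since $\theta=\tanh(\lambda/2)\le\lambda/2$, we have $n\theta\le v/(2\alpha)$. By (21),

$$e^{R(P,\alpha)}\le2\sum_{i=0}^d(2\alpha)^{-i}\,\frac{v^ie^{-v}}{i!}. \tag{22}$$

If $\lambda=0$, then a constant $Y$ in (21) gives $R(P,\alpha)=0$, and (22) holds with $v=0$.

The factors $v^ie^{-v}/i!$ are Poisson probabilities. So (22) is at most $2(2\alpha)^{-d}$ when $\alpha\le\frac12$. For a finer estimate, note that the $i$th factor is at most $c_i=i^ie^{-i}/i!$, where $c_0=1$. Also, $c_{i-1}\le ec_i$. So (22) is at most $2c_d(2\alpha)^{-d}/(1-2e\alpha)$ when $2e\alpha<1$.

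For the lower bound, let $\lambda=d/(\alpha n)$ and $z=e^{-\lambda}$. As $n\to\infty$, $u=n\theta/d$ tends to $1/(2\alpha)$. If $2\alpha<10^{-4}$, then (18) applies for large $n$. Let $P$ be uniform on its set $A$. For any $Y$, Jensen's inequality gives

$$-I(G;Y)-\lambda\,\mathrm E\rho(G,Y)=\mathrm E\ln\frac{P(G)z^{\rho(G,Y)}}{\Pr(G|Y)}\le\ln\max_y\sum_gP(g)z^{\rho(g,y)}=-\ln W.$$

Hence $R(P,\alpha)\ge\ln W-d$. Let $n\to\infty$ in (18).

**Theorem 5** *For all $d\ge1$ and $0<\alpha\le\frac12$,*

$$R_d(\alpha)\le d\ln\frac1{2\alpha}+\ln2 .$$

*If $2\alpha<10^{-4}$, then*

$$\Big(1-5\sqrt{2\alpha}\,\ln\frac1{2\alpha}\Big)^d\le\frac{e^{R_d(\alpha)}}{\frac2{d!}\big(\frac d{2e\alpha}\big)^d}\le\frac1{1-2e\alpha}.$$

For fixed $d$, this determines $R_d(\alpha)$ up to an additive error that vanishes as $\alpha\to0$. The error per dimension vanishes uniformly in $d$.

## 6 A Single Radius in Two Dimensions

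Theorems 1 and 2 suggest that $K_d(n,k)$ should tend to the lattice count $L_d(k)$. We show that this is false for $d=2$, where $L_2(k)=2k^2+2k+1$. Assume $n\ge5(k+1)$.

### 6.1 Counting Neighbors

We use a theorem of Lovász, Vesztergombi, Wagner, and Welzl [14], found independently by Ábrego and Fernández-Merchant [1]. For $n$ points in general position in the plane and $k<n/2$, at least $3\binom{k+1}2$ nonempty subsets of size at most $k$ can be cut off by a line.

Perturb the inputs into general position. Let $g$ be any of the $m(n)$ resulting patterns, produced by a line $(\mathbf w,t)$ that touches no input. The vectors

$$\mathbf v_i=\frac{(\mathbf x_i,-1)}{\mathbf w\cdot\mathbf x_i-t}$$

lie in the plane $\{\mathbf v:(\mathbf w,t)\cdot\mathbf v=1\}$, and no three are collinear. Another line $(\mathbf w',t')$ that touches no input disagrees with $g$ on $\mathbf x_i$ exactly when $(\mathbf w',t')\cdot\mathbf v_i<0$. So each subset of the $\mathbf v_i$ cut off by a line gives a neighbor of $g$. Count $g$ itself, and let $\pi$ be uniform on the $m(n)$ patterns.

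$$K_2(n,k)\ge1+\tfrac32k(k+1) \tag{23}$$

### 6.2 Patterns That Are Far Apart

Now we construct patterns whose radius-$k$ neighborhoods are disjoint and, for $1\ll k\ll n$, nearly fill the class. We start from a trigonometric form of the Füredi-Palásti arrangement [7].

Let $M$ be the largest integer at most $n/(k+1)$ that is not divisible by 3. Then $M\ge5$. For $i=0,\dots,M-1$, let $t_i=i\pi/M$, where $\pi$ now denotes the usual constant, and let

$$\mathbf v_i=\Big(\cos t_i,\ \sin t_i,\ \sin\big(3t_i-\tfrac{3\pi}{2M}\big)\Big).$$

Take a three-element set $V\subseteq\{0,\dots,M-1\}$ whose sum is congruent to $\sigma\in\{1,-1\}$ modulo $M$. Let $\eta=\frac12-\frac\sigma3$, which lies in $(0,1)$. Define

$$f_V(t)=\prod_{j\in V}\sin\Big(t-\frac{(j+\eta)\pi}M\Big).$$

A product $\sin(t-a)\sin(t-b)\sin(t-c)$ is a linear combination of $\cos t$, $\sin t$, and $\sin(3t-a-b-c)$. Here the three roots sum to $3\pi/(2M)$ modulo $\pi$. So $f_V(t_i)$ is a linear function of $\mathbf v_i$.

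Consider the sign sequences $(g_0,\dots,g_{M-1})$ of $f_V$ and $-f_V$ at the points $t_i$. Put $g_M=-g_0$. The sign changes between $i$ and $i+1$ exactly when $i\in V$. So all these sequences are distinct.

No two of them differ in exactly one place. Flipping $g_i$ toggles the membership of $i-1$ and $i$, modulo $M$, in the set of sign changes. If that set still has three elements, then one element has moved by one step. The sum becomes $0$ or $\pm2$, which is not $\pm1$ modulo $M$.

Translating $V$ by one adds 3 to its sum, and 3 is coprime to $M$. So each residue is the sum of $\binom M3/M$ sets. There are two residues and two signs. This gives $\frac23(M-1)(M-2)$ sequences.

Choose a linear function $\xi$ that vanishes on no $\mathbf v_i$. Use the points $\mathbf v_i/\xi(\mathbf v_i)$, which lie in the plane $\xi=1$, as inputs. Each sequence becomes an output pattern after flipping the places where $\xi(\mathbf v_i)<0$. This preserves distances.

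Finally, repeat each input $k+1$ times, and add arbitrary inputs to reach $n$. Any two of the patterns now have at least $2k+2$ disagreements.

Let $C(n,k)$ be the largest number of patterns with pairwise distances greater than $2k$, over all choices of $n$ inputs in $R^2$. We have shown

$$C(n,k)\ge\frac23\Big(\frac n{k+1}-4\Big)^2 .$$

A ball of radius $k$ contains at most one of these patterns, so (9) gives $K_2(n,k)\le m(n)/C(n,k)$. Combine this with (23) and $m(n)\le n^2$.

**Theorem 6** *For $d=2$ and $n\ge5(k+1)$,*

$$1+\tfrac32k(k+1)\ \le\ K_2(n,k)\ \le\ \frac{m(n)}{C(n,k)}\ \le\ \tfrac32(k+1)^2\Big(1-\frac{4(k+1)}n\Big)^{-2}.$$

*If $k\to\infty$ and $n/k\to\infty$, then $K_2(n,k)\sim\frac32k^2$ and $C(n,k)\sim\frac23(n/k)^2$.*

So in two dimensions, Theorem 2 of [3] applies with divisor $1+\frac32k(k+1)$ in place of $2k+1$. No padding, weighting, or choice of central classifiers improves the leading constant at a single radius. In terms of the disagreement rate $\alpha=2k/n$, the worst-case packing number of half-planes is asymptotic to $\frac83\alpha^{-2}$ in the same limit. The order $\alpha^{-2}$ is due to Chazelle and Welzl [4].

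## 7 Discussion

The weights extend to networks whose first layer has $H$ threshold units and whose output is one of $\Gamma$ boolean functions of those units. Choose the boolean function uniformly, and draw each unit independently from the distribution in Theorem 1. For a fixed boolean function, the disagreements between two networks are at most the total disagreements between their units. So Theorem 3 holds with $\Gamma m_\theta(n)^H$ in place of $m_\theta(n)$. For large $n$, this divides the usual count $\Gamma m(n)^H$ by $\theta^{-Hd}$. We do not claim that this is optimal.

The key inequality (12) does not follow from VC dimension alone. Take the ten subsets of a four-cycle consisting of the empty set, the four vertices, the four edges, and the whole set. This class has VC dimension 2. Give the sets of these four types the probabilities $\frac{16}{624}$, $\frac{60}{624}$, $\frac{64}{624}$, and $\frac{112}{624}$. At $z=\frac12$, every member $g$ has $\sum_hP(h)z^{\rho(g,h)}=\frac{207}{624}$. This is less than the value $\frac13$ that (12) would require for $N=4$ and $d=2$.

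The main remaining problem is the single radius in higher dimensions. The lattice count limits $K_d(n,k)$ in every dimension. It is attained for $d=1$, and for large $k$ it is not attained for $d=2$. We do not know whether it is attained for any $d\ge3$.

## References

[1] Ábrego, B. M., and Fernández-Merchant, S. (2005). A lower bound for the rectilinear crossing number. *Graphs and Combinatorics*, 21 (3), 293-300.

[2] Aichholzer, O., García, J., Orden, D., and Ramos, P. (2008). New results on lower bounds for the number of (≤ k)-facets. arXiv:0801.1036.

[3] Bax, E. (1997). Similar classifiers and VC error bounds. Technical report, California Institute of Technology.

[4] Chazelle, B., and Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete and Computational Geometry*, 4, 467-489.

[5] Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 326-334.

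[6] Cover, T. M., and Thomas, J. A. (2006). Elements of Information Theory, second edition. Wiley.

[7] Füredi, Z., and Palásti, I. (1984). Arrangements of lines with a large number of triangles. *Proceedings of the American Mathematical Society*, 92 (4), 561-566.

[8] Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 217-232.

[9] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13-30.

[10] Koizumi, J. (2026). Magnitude and motivic zeta functions of matroids. arXiv:2609.07977.

[11] Koizumi, J., and Liu, Y. (2026). Magnitude homology of real hyperplane arrangements. arXiv:2604.03718.

[12] Leinster, T. (2013). The magnitude of metric spaces. *Documenta Mathematica*, 18, 857-905.

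[13] Leinster, T., and Meckes, M. W. (2017). The magnitude of a metric space: from category theory to geometric measure theory. In *Measure Theory in Non-Smooth Spaces* (pp. 156-193). De Gruyter Open.

[14] Lovász, L., Vesztergombi, K., Wagner, U., and Welzl, E. (2004). Convex quadrilaterals and k-sets. *Contemporary Mathematics*, 342, 139-148.

[15] Meckes, M. W. (2022). Magnitude and Holmes-Thompson intrinsic volumes of convex bodies. arXiv:2206.02600.

[16] Reisner, S. (1986). Zonoids with minimal volume-product. *Mathematische Zeitschrift*, 192 (3), 339-346.

[17] Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22 (1), 28-76.

[18] Vapnik, V. N., and Chervonenkis, A. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 264-280.
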